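# Convergence of Sparse Reinforcement Learning via Supermartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the online RDA-LMS method of Qin, Li and Janoos converges almost surely. The proof rests on one drift inequality and the convergence of nonnegative supermartingales. It covers the constant-scaling recursion analyzed in the original paper, for all the step sizes allowed there, and it needs neither bounded iterates nor a small scaling constant. The original theorem also needs a correction, since this recursion converges to an elastic-net solution. We prove that the algorithm as printed, with square-root scaling, reaches the Lasso solution for regular step sizes, and that it can fail without regularity.

## 1. Introduction

Sparse temporal difference (TD) learning looks for a value function that uses few of the available features. Qin, Li & Janoos (2014), henceforth QLJ, proposed an online method for this task that combines regularized dual averaging (RDA) (Xiao, 2010) with a least mean squares (LMS) update (Sutton et al., 2009). Their main result, Theorem 4.2 of that paper, asserts that the method converges with probability one to the $l_1$-regularized minimizer of the projected Bellman residual. Its proof invokes the two-time-scale theorem of Borkar (1997), a stability theorem for o.d.e.s, and the convergence theory of RDA.

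That statement and its proof concern different recursions. The printed algorithm scales its output by $\sqrt t/c$, and the proof replaces this factor by a constant $q$. In this paper we treat both.

1. For constant scaling, Theorem 4.1 below replaces the whole original argument by a direct calculation. It gives convergence to the equilibrium constructed by QLJ, under weaker assumptions.
2. For square-root scaling, which the original argument does not cover, Theorem 4.2 below gives convergence to the Lasso solution. It applies in particular to LMS step sizes proportional to $t^{-a}$ with $1/2\le a<1$.

Read literally, QLJ's statement is false for both recursions. With constant scaling the limit need not be the Lasso solution. With square-root scaling their step-size conditions do not suffice.

Section 2 lists the assumptions and the one probabilistic lemma we need. Section 3 identifies the limit points. Section 4 contains the convergence proofs and discusses related work, and Section 5 gives the two counterexamples.

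## 2. Background and Preliminaries

### 2.1. Samples and Assumptions

The data are transitions $(\phi_t,r_{t+1},\phi'_{t+1})$, consisting of a feature vector, a reward and the next feature vector. For a discount factor $\gamma\in[0,1)$, put

$$\hat A_t=\phi_t(\phi_t-\gamma\phi'_{t+1})^\top,\qquad \hat b_t=r_{t+1}\phi_t,\qquad \hat K_t=\phi_t\phi_t^\top,$$

and let $A,b,K$ be their means. We keep three of QLJ's four assumptions throughout.

- **(A1)** The Markov decision process is finite, so the features are bounded.
- **(A2)** The transitions are i.i.d. with finite second moments.
- **(A3)** $K$ is invertible. Its least eigenvalue is denoted by $\sigma>0$.

We do not use their assumption (A4), that the averaged gradients and the LMS iterates are bounded.

We write $\mathbb E_t$ for expectation given the initial values and the transitions with index less than $t$. The letter $C$ denotes deterministic constants, independent of $t$, that may change between occurrences. "For large $t$" means after a deterministic time.

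### 2.2. Almost Supermartingales

The following is a form of the lemma of Robbins & Siegmund (1971).

**Lemma 2.1.** *Let $Y_t,Z_t,a_t$ be finite, nonnegative and adapted, with $\sum_t a_t<\infty$ almost surely. Suppose that*

$$\mathbb E_tY_{t+1}\le Y_t-Z_t+a_t(1+Y_t)\qquad(t\ge T).$$

*Then, almost surely, $Y_t$ has a finite limit and $\sum_tZ_t<\infty$.*

*Proof.* The ratio

$$\frac{1+Y_t+\sum_{T\le s<t}Z_s}{(1+Y_T)\prod_{T\le s<t}(1+a_s)}$$

is a nonnegative supermartingale starting at $1$, so it has a finite limit. The denominator converges, hence so does the numerator. The increasing sum in the numerator therefore converges, and so does $Y_t$. □

## 3. Sparse Reinforcement Learning

For $\rho\ge0$, the Lagrangian formulation minimizes

$$J(\beta)=\tfrac12(A\beta-b)^\top K^{-1}(A\beta-b)+\rho\|\beta\|_1 .$$

The quadratic part has gradient $-A^\top\lambda(\beta)$, where $\lambda(\beta)=K^{-1}(b-A\beta)$.

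Let $\mathcal S_\rho$ be the shrinkage operator, which acts on each coordinate by $u\mapsto\operatorname{sign}(u)(|u|-\rho)_+$. This scalar map is nondecreasing and 1-Lipschitz, so

$$\langle u-u',\mathcal S_\rho(u)-\mathcal S_\rho(u')\rangle\ge\|\mathcal S_\rho(u)-\mathcal S_\rho(u')\|^2. \tag{1}$$

### 3.1. The Elastic-Net Solution

For $q>0$, let $\beta^q$ be the unique minimizer of $J(\beta)+\|\beta\|^2/(2q)$. Put $\omega^q=\lambda(\beta^q)$ and $u^q=A^\top\omega^q$. The optimality condition $u^q-\beta^q/q\in\rho\,\partial\|\beta^q\|_1$ is equivalent to

$$\beta^q=q\,\mathcal S_\rho(u^q). \tag{2}$$

Thus $-u^q$ is the equilibrium $\bar g^*$ of QLJ's Lemma 4.1, and $\beta^q$ is their limit $q\mathcal S_\rho(-\bar g^*)$.

### 3.2. The Lasso Solution

QLJ take $J$ to be strictly convex, which is equivalent to $A$ being invertible. In that case let $\beta^*$ be the minimizer of $J$, and put $\omega^*=\lambda(\beta^*)$ and $u^*=A^\top\omega^*$. Optimality gives $u^*\in\rho\,\partial\|\beta^*\|_1$, that is,

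$$g(x):=\rho\|\beta^*+x\|_1-\rho\|\beta^*\|_1-\langle u^*,x\rangle\ge0\quad\text{for all }x. \tag{3}$$

## 4. Learning Algorithm

### 4.1. RDA with LMS Update

Let $u_t$ be the negative of the averaged gradient. Starting from any $(u_1,\omega_1)$ independent of the subsequent samples, the method is

$$
\begin{aligned}
\beta_t&=q_t\,\mathcal S_\rho(u_t),\\
u_{t+1}&=u_t+\tfrac1{t+1}(\hat A_t^\top\omega_t-u_t),\\
\omega_{t+1}&=\omega_t+\eta_tf_t,\qquad f_t=\hat b_t-\hat A_t\beta_t-\hat K_t\omega_t .
\end{aligned}\tag{4}
$$

QLJ's Algorithm 2 has $q_t=\sqrt t/c$, and their analysis has $q_t=q$. Their conditions on the deterministic step sizes $\eta_t>0$ amount to

$$\sum_t\eta_t^2<\infty,\qquad t\eta_t\to\infty. \tag{5}$$

### 4.2. Convergence Analysis

#### 4.2.1. Constant scaling

We show that, outside any fixed ball around the origin, the error eventually drifts inward. Lemma 2.1 then applies to the squared distance from that ball.

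**Theorem 4.1.** *Let $q_t=q$ for any $q>0$, and assume (5). Then $(\beta_t,\omega_t)\to(\beta^q,\omega^q)$ with probability one.*

*Proof.* Put $H=A^\top K^{-1}A$ and $P=(I+qH)^{-1}$, so that $0\prec P\preceq I$. Define

$$v_t=u_t-u^q,\qquad s_t=\mathcal S_\rho(u_t)-\mathcal S_\rho(u^q),\qquad e_t=\omega_t-\lambda(\beta_t).$$

We measure $X_t=(v_t,e_t)$ in the norm $|X_t|^2=\|v_t\|_P^2+\|e_t\|^2$, where $\|v\|_P^2=v^\top Pv$, and use the corresponding inner product for such pairs. Since $qPH=I-P$, inequality (1) gives

$$\langle Pv_t,v_t+qHs_t\rangle\ge\|v_t\|_P^2-\|v_t\|_P\|s_t\|+\|s_t\|^2\ge\tfrac12\|v_t\|_P^2. \tag{6}$$

By (2) and (4), the increment $\Delta_t=X_{t+1}-X_t$ has conditional mean

$$\mathbb E_t\Delta_t=\Big(\frac{A^\top e_t-v_t-qHs_t}{t+1},\ \ -\eta_tKe_t+K^{-1}A\,\mathbb E_t[\beta_{t+1}-\beta_t]\Big).$$

The vectors $u_t,\beta_t,\omega_t$ have norms at most $C(1+|X_t|)$. As $\mathcal S_\rho$ is Lipschitz and $1/t\le C\eta_t$, it follows that

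$$\|\beta_{t+1}-\beta_t\|\le\frac{C(1+|X_t|)}{t+1},\qquad \mathbb E_t|\Delta_t|^2\le C\eta_t^2(1+|X_t|^2).$$

Using (6) and then completing the square in $\|e_t\|$, we obtain

$$
\begin{aligned}
(t+1)\langle X_t,\mathbb E_t\Delta_t\rangle
&\le-\tfrac12|X_t|^2+C\|e_t\|(1+|X_t|)-\sigma t\eta_t\|e_t\|^2\\
&\le-\tfrac12|X_t|^2+\frac{C(1+|X_t|)^2}{t\eta_t}.
\end{aligned}\tag{7}
$$

Fix $\delta\in(0,1]$. For large $t$, the last expression is at most $-\frac14|X_t|^2$ whenever $|X_t|\ge\delta$.

Let $Y_t=(|X_t|-\delta)_+^2$ be the squared distance from $X_t$ to the ball of radius $\delta$. The nearest point of the ball is $(1-\theta_t)X_t$, where $\theta_t\in[0,1]$ and $\theta_t=0$ inside the ball. Comparing $X_{t+1}$ with this same point gives $Y_{t+1}\le|\theta_tX_t+\Delta_t|^2$. Since $Y_t=\theta_t^2|X_t|^2\le\theta_t|X_t|^2$, we have for large $t$

$$\mathbb E_tY_{t+1}\le Y_t-\frac{Y_t}{2(t+1)}+C\eta_t^2(1+Y_t).$$

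By Lemma 2.1, almost surely $Y_t$ converges and $\sum_tY_t/(t+1)<\infty$, so $Y_t\to0$. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $X_t\to0$. Hence $\beta_t\to\beta^q$ and $\omega_t=e_t+\lambda(\beta_t)\to\omega^q$. □

This completes the replacement of QLJ's argument.

#### 4.2.2. Square-root scaling

Now let $q_t=\sqrt t/c$ with $c>0$, and let $A$ be invertible. The effective step size for $\beta_t$ is $\alpha_t=q_t/t=1/(c\sqrt t)$, so $\beta_t$ is no longer the slow variable. We use the potential

$$\Phi_t(y)=\max_x\big\{\langle y,x\rangle-\tfrac12\|x\|^2-q_tg(x)\big\}. \tag{8}$$

Its gradient is the maximizer,

$$\nabla\Phi_t(y)=\mathcal S_{\rho q_t}(y+\beta^*+q_tu^*)-\beta^*,$$

which is 1-Lipschitz in $y$. Fix $m\in(0,1]$ with $m\le|\beta_i^*|$ for every nonzero coordinate $\beta_i^*$.

**Lemma 4.1.**

*(a) $\Phi_{t+1}(\theta y)\le\Phi_t(y)$ for $0\le\theta\le1$.*

*(b) $\Phi_t(y)\ge\frac12\|\nabla\Phi_t(y)\|^2$, with equality if $\|\nabla\Phi_t(y)\|<m$.*

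*Proof.* By (3) and $g(0)=0$, the convex function $\Phi_t$ is nonnegative, vanishes at $0$, and is nonincreasing in $t$. This gives (a).

The objective in (8) is 1-strongly concave and vanishes at $0$, which gives the inequality in (b). Suppose the maximizer $x$ lies in the open ball of radius $m$, on which $g$ is positively homogeneous. For $\tau$ near $1$, the objective at $\tau x$ has the form $a\tau-\frac12\tau^2\|x\|^2$. It is maximal at $\tau=1$, so $a=\|x\|^2$ and equality holds. □

**Theorem 4.2.** *Let $q_t=\sqrt t/c$, let $A$ be invertible, and assume*

$$\eta_t=O(t^{-1/2}),\qquad \limsup_{t\to\infty}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\le0,\qquad \sum_t\frac1{t^2\eta_t}<\infty. \tag{9}$$

*Then $(\beta_t,\omega_t)\to(\beta^*,\omega^*)$ with probability one.*

*Proof.* The first two conditions give $\eta_t\le C\alpha_t$ and $t\eta_t\to\infty$. Put $x_t=\beta_t-\beta^*$ and $w_t=\omega_t-\omega^*$. For a constant $\kappa\in(0,1]$ chosen below, let

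$$p_t=q_t(u_t-u^*)-\beta^*+\kappa A^\top w_t,\qquad \tilde x_t=\nabla\Phi_t(p_t).$$

Since $\nabla\Phi_t(p_t-\kappa A^\top w_t)=x_t$, we have $\|\tilde x_t-x_t\|\le\kappa\|A\|\|w_t\|$. Define

$$W_t=\Phi_t(p_t)+\frac{\alpha_t}{2\eta_t}\|w_t\|^2,\qquad \Gamma_t=\frac12\|\tilde x_t\|^2+\frac{\alpha_t}{2\eta_t}\|w_t\|^2 .$$

Then $\|x_t\|^2+\|w_t\|^2\le C\Gamma_t$. By Lemma 4.1(b),

$$\Gamma_t\le W_t,\quad\text{with equality if }\Gamma_t<m^2/2. \tag{10}$$

It therefore suffices to prove that $W_t\to0$.

*Step 1: the drift of $W_t$.* Let $\theta_t=\sqrt{t/(t+1)}$ and

$$h_t=\alpha_t(\hat A_t^\top\omega_t-u^*)+\kappa\eta_tA^\top f_t .$$

From (4),

$$p_{t+1}/\theta_t=p_t+h_t+(\theta_t^{-1}-1)(\kappa A^\top w_{t+1}-\beta^*).$$

With $B_t=1+\Gamma_t+r_{t+1}^2$, we have $\|f_t\|^2\le CB_t$ and $\|h_t\|^2\le CB_t/t$. The last term in the display has norm at most $C\sqrt{B_t}/t$. Lemma 4.1(a) and the Lipschitz gradient thus give

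$$\Phi_{t+1}(p_{t+1})\le\Phi_t(p_t)+\langle\tilde x_t,h_t\rangle+CB_t/t.$$

For large $t$, (9) gives $\alpha_{t+1}/\eta_{t+1}\le\alpha_t(1/\eta_t+\sigma/2)$. Expanding $\|w_t+\eta_tf_t\|^2$, we obtain

$$W_{t+1}\le W_t+L_t+CB_t/t, \tag{11}$$

where

$$L_t=\langle\tilde x_t,h_t\rangle+\alpha_t\langle w_t,f_t\rangle+\tfrac\sigma2\alpha_t\|w_t\|^2 .$$

Now $\mathbb E_tf_t=-Ax_t-Kw_t$ and $\mathbb E_t[\hat A_t^\top\omega_t]-u^*=A^\top w_t$. Hence

$$
\begin{aligned}
\mathbb E_tL_t&\le\alpha_t\langle A(\tilde x_t-x_t),w_t\rangle-\tfrac\sigma2\alpha_t\|w_t\|^2-\kappa\eta_t\langle A\tilde x_t,Ax_t+Kw_t\rangle\\
&\le-(\tfrac\sigma2-\kappa C_0)\,\alpha_t\|w_t\|^2-\tfrac\kappa2\eta_t\|A\tilde x_t\|^2 .
\end{aligned}
$$

The second line uses $\|Ax_t+Kw_t-A\tilde x_t\|\le(\|A\|^2+\|K\|)\|w_t\|$, Young's inequality and $\eta_t\le C\alpha_t$. In particular, $C_0$ does not depend on $\kappa$.

Fix $\kappa$ with $\kappa C_0<\sigma/2$. As $A$ is invertible, there is $\mu>0$ such that

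$$\mathbb E_tL_t\le-\mu\eta_t\Gamma_t .$$

The definition of $L_t$ also gives $L_t^2\le C\Gamma_tB_t/t$.

*Step 2: squaring.* The error of order $1/t$ in (11) is not summable, so we pass to $W_t^2$. Let $R_t$ be the last term of (11) with $r_{t+1}^2$ replaced by $\min(r_{t+1}^2,t)$. The bounds on $L_t$, together with $\Gamma_t\le W_t$, give

$$\mathbb E_t(W_t+L_t+R_t)^2\le W_t^2-2\mu\eta_tW_t\Gamma_t+\frac{C_1}tW_t(1+\Gamma_t)+Ca_t,$$

where $C_1$ is a constant and $a_t=t^{-2}\big(1+\mathbb E[\min(r^2,t)^2]\big)$ for a generic reward $r$. These $a_t$ are summable, because $\sum_tt^{-2}\min(r^2,t)^2\le3r^2$.

For large $t$, the term containing $C_1$ is at most $\mu\eta_tW_t\Gamma_t$ unless $\Gamma_t\le2C_1/(\mu t\eta_t)$. In the latter case $W_t=\Gamma_t$ by (10), and the term is at most $C/(t^2\eta_t)$. Consequently

$$\mathbb E_t(W_t+L_t+R_t)^2\le W_t^2-\mu\eta_tW_t\Gamma_t+C\Big(a_t+\frac1{t^2\eta_t}\Big). \tag{12}$$

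Fix a large $T$, and let $I_t$ indicate that $r_{s+1}^2\le s$ for all $T\le s<t$. By (11),

$$I_{t+1}W_{t+1}^2\le I_t(W_t+L_t+R_t)^2,$$

so (12) lets us apply Lemma 2.1 to $I_tW_t^2$. On the event that every $I_t$ equals $1$, almost surely $W_t$ converges and $\sum_t\eta_tW_t\Gamma_t<\infty$. Since $\Gamma_t\ge\min(W_t,m^2/2)$ and $\sum_t\eta_t=\infty$, the limit is zero. The complementary event has probability at most $\sum_{t\ge T}\Pr(r^2>t)$, which tends to $0$ as $T\to\infty$. □

### 4.3. Related Work

QLJ's proof passes through the o.d.e. method of Borkar (1997), assumes (A4), and requires $q<1/\|A^\top K^{-1}A\|$. Inequality (6) removes the restriction on $q$. Inequality (7) replaces both the tracking of o.d.e. trajectories and (A4). Boundedness can also be proved within the o.d.e. method, at the cost of a further rescaling analysis (Mahadevan et al., 2026).

The closest arguments to ours are those of Doan (2020) and Vidyasagar (2026), who apply the Robbins–Siegmund lemma to the slow error together with the tracking error $e_t$. Doan's theorem assumes noise of constant variance and, in our notation, $\sum_t1/(t^2\eta_t)<\infty$. The latter excludes step sizes allowed by (5), such as $\log(t+1)/t$. Vidyasagar avoids this condition, but needs a Lyapunov function for the fast variable whose gradient is Lipschitz in both variables. Here the shrinkage operator makes the natural candidate $\|e_t\|^2$ nondifferentiable.

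We avoid both requirements by using the distance to a ball. This device goes back to Dvoretzky (1956); see also Liu, Xie & Zhang (2025) on nonsummable errors in the Robbins–Siegmund lemma.

In Theorem 4.2, $\Phi_t$ is a recentered form of the usual dual-averaging potential (Nesterov, 2009; Xiao, 2010). The cancellation of cross terms reflects the saddle-point structure of gradient TD (Liu et al., 2015). Shifting the argument of the potential by a velocity term is borrowed from analyses of the heavy-ball method (Ghadimi et al., 2015; Sebbouh et al., 2021). The truncation of the rewards is the classical one from the strong law of large numbers.

## 5. Counterexamples

Both examples have one state, the feature $\phi=1$, and $\gamma=0$. Thus $A=K=1$, and (A1)–(A3) hold.

### 5.1. Constant Scaling

Let every reward be $1$, and let $0\le\rho<1$. Then

$$\beta^*=1-\rho,\qquad \beta^q=\frac q{1+q}(1-\rho).$$

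By Theorem 4.1, for every $q>0$ the iterates converge to a point other than $\beta^*$. The identification of these two points in QLJ's Lemma 4.2 is therefore incorrect.

### 5.2. Square-Root Scaling

**Proposition 5.1.** *Let the rewards be independent fair signs, and let $\rho=0$ and $q_t=\sqrt t$. There are step sizes satisfying (5) for which $u_t$ and $\omega_t$ are almost surely bounded, so that (A4) holds, but $(\beta_t,\omega_t)$ almost surely fails to converge to $(\beta^*,\omega^*)=(0,0)$.*

*Proof.* Take $\eta_t=t^{-3/4}$, except that $\eta_t=t^{-1/10}$ at times $n_1,n_2,\dots$. With $n_0=1$, choose $n_k\ge2^{10}n_{k-1}$ recursively so that $\Pr(|\beta_{n_k}|>1)\le2^{-k}$. This is possible because $\beta_{n_k}$ depends only on earlier steps, and Theorem 4.2 applies to the schedule containing only the first $k-1$ exceptions. Condition (5) holds.

With $z_t=tu_t=\sqrt t\,\beta_t$, the recursion is

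$$z_{t+1}=z_t+\omega_t,\qquad \omega_{t+1}=(1-\eta_t)\omega_t+\eta_t(r_{t+1}-\beta_t).$$

Let $\nu_t=t^{-5/4}$ and $Q_t=\omega_t^2+\nu_tz_t^2$. At ordinary times $\eta_t\beta_t=\nu_tz_t$, and expanding the squares gives

$$\mathbb E_tQ_{t+1}\le(1+\nu_t)Q_t+2\eta_t\nu_t\omega_tz_t+\eta_t^2\le Q_t+2\nu_t(1+Q_t).$$

At exceptional times, convexity gives $\mathbb E_t\omega_{t+1}^2\le\omega_t^2+\eta_t(1+\beta_t^2)$. Also $\nu_tz_{t+1}^2\le\nu_tz_t^2+2\sqrt{\nu_t}\,Q_t$, so

$$\mathbb E_tQ_{t+1}\le Q_t+\eta_t(2+\beta_t^2)(1+Q_t).$$

By the Borel–Cantelli lemma, $\sum_k\eta_{n_k}(2+\beta_{n_k}^2)<\infty$ almost surely. Lemma 2.1 now shows that $\omega_t$ is bounded, and hence so is its running average $u_t$.

Suppose that $(\beta_t,\omega_t)\to0$ along some path. Then $z_t=o(\sqrt t)$ and $|f_t|\to1$. For $n=n_k$ and $\ell=\lfloor n^{3/5}\rfloor$, summing the identities $z_{t+2}-2z_{t+1}+z_t=\eta_tf_t$ with triangular weights gives

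$$z_{n+1+\ell}-2z_{n+1}+z_{n+1-\ell}=\sum_{|j|<\ell}(\ell-|j|)\,\eta_{n+j}f_{n+j}.$$

The left side is $o(\sqrt n)$. On the right, the term $j=0$ has absolute value $(1+o(1))\sqrt n$, and the other terms total $O(\ell^2n^{-3/4})=O(n^{9/20})$. This is a contradiction. □

## 6. Conclusion

The convergence of the recursion analyzed by QLJ follows from the single drift inequality (7), for every scaling constant and without a boundedness assumption. Its limit is the elastic-net solution. The printed algorithm reaches the Lasso solution under (9). Proposition 5.1 shows that (9) cannot be replaced by (5), although we do not claim that (9) is the weakest possible condition.
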